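# Noise-Uniform Error Analysis of Bayesian Inverse Problems with Generative Priors and Generic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein error bounds for posteriors built from learned priors break down once the error in the prior exceeds the noise level. For a fixed forward map this cannot be avoided. We show that the obstruction disappears when an arbitrary Lipschitz forward map receives a random linear perturbation, however small, that is independent of the training. With $m$ measurements at noise level $\sigma$, and for every prior of dimension greater than $m$, we find the exact accuracy that training must reach: it is the radius at which a typical ball has prior mass $\sigma^m$. For Gaussian priors on function spaces this radius is polylogarithmic in $\sigma$. For nondegenerate generative priors we prove that the mean posterior error is bounded by the prior error times a squared logarithm. The constant is polynomial in $m$ and does not depend on the noise model or the ambient dimension, and noise-free data are allowed. We give lower bounds for the rates, and show that random sensor locations also remove the obstruction in the Darcy flow problem.

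**Key words.** Bayesian inverse problems, generative models, Wasserstein metric, random measurements, Marstrand's projection theorem

**AMS subject classifications.** 62F15, 49Q22, 35R30, 28A75

## 1 Introduction

A Bayesian inverse problem (BIP) [22] combines a prior $\mu$ on a separable Banach space $\mathcal U$ with data $y=F(u)+\sigma\xi\in\mathbb R^m$, where $\xi\sim N(0,I_m)$. Its solution is the posterior $\nu^y$ given by
$$
\frac{d\nu^y}{d\mu}(u)=\frac1{Z(y)}\exp\Big(-\frac{|F(u)-y|^2}{2\sigma^2}\Big).\tag{1.1}
$$
When $\mu$ is known only through examples, one replaces it by a generative model $\widehat\mu=\widehat T\#\eta$ and obtains an approximate posterior $\widehat\nu^y$. Hosseini and Huang [11] proved that
$$
\mathcal W_1(\nu^y,\widehat\nu^y)\le C_{\rm stab}(y)\,\mathcal W_2(\mu,\widehat\mu),\tag{1.2}
$$
so that convergence rates pass from the prior to the posterior. Their constant contains the factor $\exp(2|y|^2/\sigma^2)$. They ask for bounds that hold in expectation over the data, and for results on function spaces.

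Some dependence on $\sigma$ is real. For a fixed forward map, a prior error of the order of $\sigma$ can cause a posterior error of order one, even between two bi-Lipschitz generators (Example 2.4). With the training error $N^{-1/d}$ of [11], guarantees of this type therefore require $N\gg\sigma^{-d}$ examples in dimension $d$.

However, the harmful perturbations are tuned to the forward map, whereas a generative prior is usually trained before the measurements are chosen. This article determines what is gained from that order of events.

### 1.1 Problem statement and summary of contributions

Let the forward map $F_a:\mathcal U\to\mathbb R^m$ depend on a random *design* $a$. The design is known at inference time and is independent of $u$, of $\xi$ and of the training. Write $\overline{\mathcal W}_1$ for the transport distance with cost $\|u-v\|\wedge1$. For measures on a set of diameter $D\ge1$ we have $\overline{\mathcal W}_1\le\mathcal W_1\le D\,\overline{\mathcal W}_1$. We study
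$$
\mathcal E_{\sigma,\tau}(\mu,\widehat\mu):=\mathbb E_a\mathbb E_y\,\overline{\mathcal W}_1(\nu^y,\widehat\nu^y),\qquad
\mathcal E^*(\varepsilon,\sigma):=\sup_{\mathcal W_2(\mu,\widehat\mu)\le\varepsilon}\mathcal E_{\sigma,\sigma}(\mu,\widehat\mu).
$$
Here $y=F_a(u)+\sigma\xi$ with $u\sim\mu$, and $\widehat\nu^y$ is computed from $\widehat\mu$ with noise level $\tau$. The usual choice is $\tau=\sigma$.

> *How small must $\varepsilon$ be, relative to $\sigma$, for a learned prior to give an accurate posterior?*

Our main model is the *Gaussian design*
$$
F_A(u)=F(u)+A\,G(u).\tag{1.3}
$$
The maps $F:\mathcal U\to\mathbb R^m$ and $G:\mathcal U\to\mathcal H$ are Lipschitz, and $\mathcal H$ is a separable Hilbert space. After rescaling $y$, both are $1$-Lipschitz. We set $Ah=\sum_j\langle h,e_j\rangle g_j$ for an orthonormal basis $(e_j)$ and independent $g_j\sim N(0,I_m)$, with $Ah=0$ where the series diverges. Taking $F=0$ and $G={\rm Id}$ gives compressed sensing. Taking $G$ to be a small multiple of the identity gives a small random perturbation of an arbitrary nonlinear $F$.

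Our contributions are as follows.

(i) **The exact threshold.** Let $G$ be bi-Lipschitz, and suppose $\int\|u-v\|^{-m}\mu(dv)<\infty$ for $\mu$-a.e. $u$. Along any sequence $(\varepsilon,\sigma)$ with $\varepsilon\to0$,
$$
\mathcal E^*(\varepsilon,\sigma)\to0\iff\frac{\mu(B(u,K\varepsilon))}{\sigma^m}\to0\ \text{ in $\mu$-probability, for every }K>0
$$
(Theorems 3.1 and 3.3). For a prior with a density on $\mathbb R^d$, $d>m$, the condition is $\varepsilon\ll\sigma^{m/d}$. For a Gaussian prior with covariance eigenvalues $j^{-1-2\alpha}$ it is $\varepsilon\ll(\log1/\sigma)^{-\alpha}$.

(ii) **A version of (1.2) that does not depend on the noise.** Suppose $\mu$ and $\widehat\mu$ have generators that are bi-Lipschitz, with constants $\lambda\le L$, along $s\ge2m+2$ latent directions. With $\varepsilon=\mathcal W_2(\mu,\widehat\mu)$ and an absolute constant $C$,
$$
\mathbb E_A\sup_{\text{noise models}}\mathbb E_y\,\overline{\mathcal W}_1(\nu^y,\widehat\nu^y)\le C\,m^{3/2}(L/\lambda)^2\,\varepsilon\log^2\big(e^2+L\sqrt s/\varepsilon\big)
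$$
(Corollary 4.4). The likelihood needs no regularity, and $\mathcal U$ may be infinite dimensional.

(iii) **Sharp rates for arbitrary learned priors.** If only $\mu$ is nondegenerate, the bound on $\mathcal E^*(\varepsilon,\sigma)$ acquires the factor $1\vee(\varepsilon/\sigma)^{m/(s-m)}$ (Theorem 4.3). This rate is optimal up to the logarithm, and it fails when $m<s<2m+2$ (Proposition 4.7).

(iv) **Random sensors.** For point observations at random locations in a domain of $\mathbb R^n$, $n\ge2$, the condition $\varepsilon\ll\sigma^{1/(n+1)}$ suffices under a nondegeneracy assumption (Theorem 5.3). We verify the assumption for Darcy flow (Proposition 5.4).

### 1.2 Literature review

**Perturbation of priors.** Sprungk [21] and Garbuno-Inigo, Helin, Hoffmann and Hosseini [8] proved Wasserstein stability with respect to the prior, and [11] builds on their work. The constants involve the inverse evidence and the Lipschitz constant of the likelihood, so they degenerate as $\sigma\to0$. Owhadi, Scovel and Sullivan [18] showed that small perturbations of the prior can change the posterior completely when the data are precise. The perturbation in their work may depend on the observation map. Ours may not depend on the realized design.

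**Stability of conditional laws.** Our error is closely related to the adapted Wasserstein distance between the joint laws of $(y,u)$. Blanchet, Larsson, Park and Wiesel [4] bound this distance by a multiple of $\mathcal W_1/\sigma$ after smoothing at scale $\sigma$, and show that this scaling is essentially optimal. They also obtain $\mathcal W_1^{1/2}$ when both laws have Lipschitz conditionals. Related bounds assume Sobolev densities [1] or use Lipschitz dependence on the data [3]. We assume no regularity of the conditionals. In (i), (iii) and (iv) the learned prior may even be discrete.

**Generative priors with random measurements.** Jalal, Karmalkar, Dimakis and Price [13] and Adcock and Huang [2] prove recovery guarantees for posterior sampling with a random linear forward map. They require the Wasserstein error of the prior to be at most of the order of the noise, and enough measurements to locate $u$. We treat the underdetermined regime, approximate the whole posterior, and allow $\varepsilon\gg\sigma$.

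**Projection and averaging theorems.** The mechanism behind (i)–(iii) is Marstrand's theorem [16] that typical projections of a measure of large dimension have densities. We use it through Kaufman's Fourier argument [14]; see [17]. Similar computations with two independent copies appear in [6, 19], and random linear perturbations of nonlinear maps appear in [12]. Our chaining over scales follows the multiscale bounds for Wasserstein distances, as in [7]. Section 5 is in the spirit of velocity averaging [10]. We are not aware of an earlier use of these ideas for the stability of posteriors with respect to the prior.

### 1.3 Outline

Section 2 reduces posterior errors to distances between laws of the data. Section 3 identifies the threshold, Section 4 proves the quantitative bounds, and Section 5 treats random sensors. Section 6 lists what remains open.

## 2 Posterior perturbations under random designs

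We write $\varphi_\sigma$ for the density of $N(0,\sigma^2I_m)$. For a signed measure $q$, we write $\|q\|_1$ for the mass of $|q|$ and $\widetilde q(k)=\int e^{ik\cdot y}q(dy)$ for the Fourier transform. The unit ball of $\mathbb R^m$ has volume $v_m\le(2\pi e/m)^{m/2}$.

Throughout, $(u,\widehat u)$ is a coupling of $\mu$ and $\widehat\mu$ that is independent of the design and the noise. We put $\rho=\|u-\widehat u\|$ and assume $\mathbb E\rho^2\le\varepsilon^2$. For an event $S$ determined by $(u,\widehat u)$, and with the design frozen, let
$$
\Delta_S:=\mathbb P(F_a(u)\in\cdot\,,S)-\mathbb P(F_a(\widehat u)\in\cdot\,,S).
$$

### 2.1 Reduction to laws of the data

For probability measures $P,\widehat P$ on $\mathcal Y\times\mathcal U$, with $\mathcal Y$ Polish, define
$$
\mathcal D(P,\widehat P):=\sup\big\{P(f)-\widehat P(f):\ f\text{ Borel},\ |f|\le1,\ |f(y,u)-f(y,v)|\le\|u-v\|\big\}.
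$$
No continuity in $y$ is required. Expectations of $\mathcal D$ over the design are outer expectations.

**Lemma 2.1.** *For any versions $\nu^y,\widehat\nu^y$ of the conditional laws of $P,\widehat P$ given $y$,*
$$
\int\overline{\mathcal W}_1(\nu^y,\widehat\nu^y)\,P(dy)\le\mathcal D(P,\widehat P).
$$
*Moreover, $\mathcal D$ is symmetric and satisfies the triangle inequality. It does not increase when the same Markov kernel is applied to $y$ under both measures.*

*Proof.* By Kantorovich duality and separability, $\overline{\mathcal W}_1$ is a supremum over a fixed countable family of $1$-Lipschitz functions with values in $[0,1]$. Given $\gamma>0$, we can thus choose $f_y$ measurably so that $\nu^y(f_y)-\widehat\nu^y(f_y)\ge\overline{\mathcal W}_1(\nu^y,\widehat\nu^y)-\gamma$. The function $f(y,u)=f_y(u)-\widehat\nu^y(f_y)$ is admissible and has $\widehat P(f)=0$, which gives the inequality. The other claims hold because the admissible class is closed under changes of sign and under integration against a kernel in $y$. $\square$

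**Lemma 2.2.** *Let $(y,u)\sim P$ and $(\widehat y,\widehat u)\sim\widehat P$ be defined on one probability space. Let $\mathcal G_0\subset\dots\subset\mathcal G_J$ be $\sigma$-algebras and let $c_j$ be a $\mathcal G_j$-measurable element of $\mathcal U$. Put $q_j={\rm Law}(y\mid\mathcal G_j)-{\rm Law}(\widehat y\mid\mathcal G_j)$. Then*
$$
\mathcal D(P,\widehat P)\le\mathbb E\rho+2\,\mathbb E\|u-c_J\|+\mathbb E\|q_0\|_1+\sum_{j=1}^J\mathbb E\big[\|c_j-c_{j-1}\|\,\|q_j\|_1\big].
$$

*Proof.* For admissible $f$,
$$
f(y,u)-f(\widehat y,\widehat u)\le\rho+2\|u-c_J\|+f(y,c_J)-f(\widehat y,c_J).
$$
Write $f(\cdot,c_J)=\sum_{j=0}^Jf_j$ with $f_0=f(\cdot,c_0)$ and $f_j=f(\cdot,c_j)-f(\cdot,c_{j-1})$. The function $f_j$ is $\mathcal G_j$-measurable, so $\mathbb E[f_j(y)-f_j(\widehat y)\mid\mathcal G_j]\le\|f_j\|_\infty\|q_j\|_1$. Finally, $\|f_0\|_\infty\le1$ and $\|f_j\|_\infty\le\|c_j-c_{j-1}\|$. $\square$

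**Corollary 2.3.** *Fix $\mu$, and let $(\widehat\mu,\varepsilon,\sigma)$ vary along a sequence with $\varepsilon\to0$. If $\mathbb E_a\|\Delta_{\{u\in E\}}*\varphi_\sigma\|_1\to0$ for every Borel set $E$, then $\mathcal E_{\sigma,\sigma}(\mu,\widehat\mu)\to0$.*

*Proof.* Partition $\mathcal U$ into countably many Borel sets $E_i$ of diameter at most $\gamma$. Apply the two lemmas with $J=0$, with $\mathcal G_0$ generated by the cell containing $u$, and with $c_0$ a point of that cell. This gives
$$
\mathcal E_{\sigma,\sigma}\le\varepsilon+2\gamma+\sum_i\mathbb E_a\|\Delta_{\{u\in E_i\}}*\varphi_\sigma\|_1.
$$
The $i$th term is at most $2\mu(E_i)$, so the sum tends to zero by dominated convergence. $\square$

**Example 2.4 (a fixed forward map).** For a fixed $1$-Lipschitz $F$, apply Lemma 2.2 with $J=0$, $c_0=u$ and $\mathcal G_0$ generated by $(u,\widehat u)$. It gives $\mathcal E^*(\varepsilon,\sigma)\le\varepsilon+\varepsilon/\sigma$.

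The condition $\varepsilon\ll\sigma$ cannot be relaxed. Let $\mu$ be uniform on $[-1,1]^s$ with $s>m$, let $F(u)=(u_1,\dots,u_m)$, and for an integer $k\ge1$ let $\widehat\mu=T_k\#\mu$, where
$$
T_k(z)=z+\frac{z_s\sin(\pi kz_1)}{2\pi k}\,e_1.
$$
This map is a bijection of the cube with $\|DT_k-I\|\le1/2$, and $\mathcal W_2(\mu,\widehat\mu)\le1/(2\pi k)$. The density of $\widehat\mu$ with respect to $\mu$ is $g(\pi ku_1,u_s)$. Here $g$ is continuous, $2\pi$-periodic in its first variable, and determined by $g(\theta+\frac t2\sin\theta,t)=(1+\frac t2\cos\theta)^{-1}$.

Under $\nu^y$ the coordinate $u_s$ is uniform. Under $\widehat\nu^y$, with $\sigma=0$, its density is proportional to $g(\pi ky_1,\cdot)$. Since $g(0,\cdot)$ is not constant, the mean posterior error is bounded below independently of $k$. By uniform continuity of $g$, the same holds for $\sigma\le c/k$ with $c$ small.

### 2.2 A Fourier bound for Gaussian designs

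From here to the end of Section 4 the design is (1.3). Put
$$
b(u,r):=\mu\{v:|G(v)-G(u)|\le r\}.
$$
Let $(u',\widehat u')$ be an independent copy of $(u,\widehat u)$, and let $R=|G(u)-G(u')|$.

**Lemma 2.5.** *With an absolute constant $C$,*
$$
\mathbb E_A|\widetilde\Delta_S(k)|^2\le C\,\mathbb E\big[1_S\,b(u,4\rho)\big]+C\,\mathbb E\big[1_S\,(|k|\rho\wedge1)^2e^{-|k|^2R^2/16}\big].
$$

*Proof.* Let $w=(F(u),G(u))$, and define $\widehat w,w',\widehat w'$ in the same way. Put $\psi(t,x)=\exp(ik\cdot t-|k|^2|x|^2/2)$ on $\mathbb R^m\times\mathcal H$. Then $\mathbb E_Ae^{ik\cdot(F_A(u)-F_A(u'))}=\psi(w-w')$. The left side therefore equals $\mathbb E[1_S1_{S'}\Gamma]$, where
$$
\Gamma=\psi(w-w')-\psi(\widehat w-w')-\psi(w-\widehat w')+\psi(\widehat w-\widehat w').
$$
Derivatives of $\psi$ of order $j\le2$ are bounded by $C|k|^je^{-|k|^2|x|^2/4}$. Each of the two differences in $\Gamma$ can be bounded either by the triangle inequality or by integrating a derivative along a segment. Hence
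$$
|\Gamma|\le C\,(|k|\rho\wedge1)(|k|\rho'\wedge1)\exp\big(-|k|^2(R-\rho-\rho')_+^2/4\big).
$$
By symmetry we may restrict to $\rho'\le\rho$, at the cost of a factor two. The event $R\le4\rho$ gives the first term. On its complement $R-\rho-\rho'\ge R/2$, which gives the second. $\square$

## 3 The accuracy threshold for learned priors

In this section $m$, $F$, $G$ and $\mu$ are fixed, and we assume that
$$
I(u):=\int|G(u)-G(v)|^{-m}\,\mu(dv)<\infty\quad\text{for $\mu$-a.e. }u.\tag{3.1}
$$
This holds whenever the lower local dimension of $G\#\mu$ exceeds $m$ almost everywhere. We let $(\varepsilon,\sigma)$ vary along a sequence with $\varepsilon\to0$ and $\sigma>0$, and consider the condition
$$
\sigma^{-m}\,b(u,K\varepsilon)\to0\ \text{ in $\mu$-probability, for every }K>0.\tag{3.2}
$$

### 3.1 Sufficiency

**Theorem 3.1.** *If (3.1) and (3.2) hold, then $\mathcal E^*(\varepsilon,\sigma)\to0$.*

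*Proof.* Take any sequence $\widehat\mu$ with $\mathcal W_2(\mu,\widehat\mu)\le\varepsilon$ and any Borel set $E$. We verify the hypothesis of Corollary 2.3. The norm in that hypothesis is nonincreasing in $\sigma$. Also, (3.1) gives $b(u,K\varepsilon)\to0$ almost everywhere, so (3.2) still holds with $\sigma\wedge1$ in place of $\sigma$. We may thus assume $\sigma\le1$.

For $K\ge1$ and $\gamma>0$ let
$$
S=\{u\in E,\ \|u\|\le K,\ I(u)\le K,\ \rho\le K\varepsilon,\ b(u,4K\varepsilon)\le\gamma\sigma^m\}.
$$
By Chebyshev's inequality and (3.2),
$$
\limsup\mathbb P(\{u\in E\}\setminus S)\le\theta_K:=\mu(\|u\|>K)+\mu(I>K)+K^{-2}.
$$
Multiply Lemma 2.5 by $e^{-\sigma^2|k|^2}$ and integrate in $k$. Plancherel's theorem gives
$$
\mathbb E_A\|\Delta_S*\varphi_\sigma\|_2^2\le C_m\gamma+C_m\,\mathbb E\Big[1_{\{I(u)\le K\}}R^{-m}\Big(1\wedge\frac{K^2\varepsilon^2}{R^2}\Big)\Big].
$$
The last expectation tends to zero by dominated convergence.

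On $S$ both $u$ and $\widehat u$ are bounded. By Markov's inequality, the expected mass of $|\Delta_S*\varphi_\sigma|$ outside $\{|y|\le M\}$ is at most $C_K/M$. Using Cauchy–Schwarz inside that ball, we obtain
$$
\limsup\mathbb E_A\|\Delta_{\{u\in E\}}*\varphi_\sigma\|_1\le2\theta_K+C_K/M+(C_mv_mM^m\gamma)^{1/2}.
$$
Let $\gamma\to0$, then $M\to\infty$, then $K\to\infty$. $\square$

### 3.2 Necessity

We spoil the posterior by collapsing small pieces of the prior into atoms, few enough for the data to resolve them. For a finite measure $\beta$ on $\mathcal U$, write $|\beta|$ for its mass and
$$
p_\beta(y)=\int\varphi_\sigma(y-F_A(u))\,\beta(du),\qquad\mathcal I(\beta)=\iint|G(u)-G(v)|^{-m}\beta(du)\beta(dv).
$$

**Lemma 3.2.** *Suppose (3.1) holds and $G$ is bi-Lipschitz. Fix $c>0$, a closed ball $B$ with $\mu(B)<1$, and a measure $\mu_1\le\mu|_B$ with $\mathcal I(\mu_1)<\infty$. There is $c_1\in(0,1]$ with the following property.*

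*Let $\sigma,t,\gamma\in(0,1]$. Let $\beta=\beta_1+\dots+\beta_Q\le\mu_1$ have mass at least $c$, with each $\beta_i$ carried by a subset of $B$ of diameter at most $r$. If*
$$
Q\sigma^m\Big(t+\sum_i\mathcal I(\beta_i)\Big)\le c_1,\tag{3.3}
$$
*then $\mathcal E^*(r\sqrt{\gamma t},\sigma)\ge c_1\gamma t$.*

*Proof.* Let $f={\rm dist}(\cdot,B)\wedge1$.

*Step 1: data generated in $B$ leave posterior mass outside $B$.* We show that
$$
\mathbb E_A\int\nu^y(f)\,p_\beta(y)\,dy\ge g_0,\tag{3.4}
$$
where $g_0>0$ does not depend on $\sigma$ or $\beta$. For any finite measures $\beta,\beta'$, Gaussian convolution gives
$$
\mathbb E_A\int p_\beta p_{\beta'}=\iint\varphi_{\sqrt{2\sigma^2+|G(u)-G(v)|^2}}\big(F(u)-F(v)\big)\,\beta(du)\beta'(dv).\tag{3.5}
$$
In particular, $\mathbb E_A\|p_\beta\|_2^2\le\mathcal I(\beta)$ for all $\sigma$. If $\mathcal I(\beta)<\infty$, the Fourier transform of $F_A\#\beta$ thus lies in $L^2(\mathbb P_A\otimes dk)$. Hence $\sigma\mapsto p_\beta$ extends to a continuous map from $[0,1]$ to $L^2(\mathbb P_A\otimes dy)$.

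By (3.1) there is a nonzero measure $\mu_2\le f\mu$ with bounded support and $\mathcal I(\mu_2)<\infty$. Since $|F(u)-F(v)|\le C|G(u)-G(v)|$, the integrand in (3.5) is bounded below on bounded sets. Therefore $\mathbb E_A\int p_\beta p_{\mu_2}\ge c_2>0$.

As $\sigma$ varies, the products $p_{\mu_1}p_{\mu_2}$ stay in a compact subset of $L^1(\mathbb P_A\otimes dy)$, so they are uniformly integrable. The set $\{p_\mu>M\}$ has measure at most $1/M$. We can thus fix $M$, independently of $\sigma$, so that $p_{\mu_1}p_{\mu_2}$ has integral at most $c_2/2$ over this set. Since $p_\beta\le p_{\mu_1}$ and $\nu^y(f)\ge p_{\mu_2}/p_\mu$, we obtain (3.4) with $g_0=c_2/(2M)$.

*Step 2: collapse a random selection of the pieces.* Pick $x_i$ in the set carrying $\beta_i$. Let $\chi_i$ be independent Bernoulli variables of mean $t$, and put
$$
\beta_\chi=\sum_i\chi_i\beta_i,\qquad\alpha_\chi=\sum_i\chi_i|\beta_i|\delta_{x_i},\qquad X(\chi)=\mathbb E_A\int\nu^y(f)\,(p_{\beta_\chi}-p_{\alpha_\chi})_+\,dy.
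$$
Choose $K$ with $\mathbb P(|\xi|>K)\le g_0/4$. Let $\mathcal N$ be the union of the balls $B(F_A(x_i),K\sigma)$ over the selected indices. Then
$$
\mathbb E\,{\rm Leb}(\mathcal N)\le tQv_m(K\sigma)^m,\qquad\mathbb E\int_{\mathcal N^c}p_{\alpha_\chi}\le\frac{tg_0}4,\qquad\mathbb E\|p_{\beta_\chi}\|_2^2\le t^2\mathcal I(\mu_1)+t\sum_i\mathcal I(\beta_i).
$$
By Cauchy–Schwarz and (3.3), $\mathbb E\int_{\mathcal N}p_{\beta_\chi}\le tg_0/4$ if $c_1$ is small enough. Restricting the integral in $X$ to $\mathcal N^c$ and using (3.4), we get $\mathbb EX\ge tg_0/2$. Since $\mathbb E|\beta_\chi|\le t$, some deterministic $\chi$ satisfies $X(\chi)\ge g_0(t+|\beta_\chi|)/4$.

*Step 3: the perturbed prior.* For this $\chi$ let
$$
\widehat\mu=\mu+\theta(\alpha_\chi-\beta_\chi),\qquad\theta=\frac{\gamma t}{t+|\beta_\chi|}\le1.
$$
Then $\mathcal W_2^2(\mu,\widehat\mu)\le\theta|\beta_\chi|r^2\le\gamma tr^2$. Since $f$ vanishes on $B$, we have $\widehat\nu^y(f)=\nu^y(f)\,p_\mu/p_{\widehat\mu}$. It follows that
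$$
p_\mu\,|\widehat\nu^y(f)-\nu^y(f)|\ge\nu^y(f)\,(p_\mu-p_{\widehat\mu})_+.
$$
Integration gives $\mathcal E_{\sigma,\sigma}(\mu,\widehat\mu)\ge\theta X(\chi)\ge g_0\gamma t/4$. $\square$

**Theorem 3.3.** *Suppose (3.1) holds and $G$ is bi-Lipschitz. If $\mathcal E^*(\varepsilon,\sigma)\to0$, then (3.2) holds.*

*Proof.* Suppose (3.2) fails. Then there are $K\ge1$, $c\in(0,1)$ and a subsequence along which
$$
E=\{u:\mu(B(u,K\varepsilon))\ge c\sigma^m\}\quad\text{satisfies}\quad\mu(E)\ge2c.
$$
By (3.1), $\mu$ has no atoms, so $\sigma\to0$ along this subsequence.

Choose a compact set of mass greater than $1-c$ on which $I$ is bounded. Cover it by finitely many closed balls of mass less than one. Along a further subsequence, one of these balls $B$ has the property that the restriction $\mu_1$ of $\mu$ to its intersection with the compact set satisfies $\mu_1(E)\ge c'>0$. Also $\mathcal I(\mu_1)<\infty$.

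Take a maximal subset of $E\cap B$ with mutual distances greater than $2K\varepsilon$. The balls of radius $K\varepsilon$ about its points are disjoint, so it has $Q\le1/(c\sigma^m)$ points. It yields a partition of $E\cap B$ into $Q$ Borel sets of diameter at most $r=4K\varepsilon$. Let $\beta_i$ be the restrictions of $\mu_1$ to these sets. Then
$$
\sum_i\mathcal I(\beta_i)\le\iint_{\|u-v\|\le r}|G(u)-G(v)|^{-m}\mu_1(du)\mu_1(dv)\to0.
$$
Thus (3.3) eventually holds with $t=cc_1/2$, where $c_1$ is the constant of Lemma 3.2 for $(c',B,\mu_1)$. Taking $\gamma=(4K)^{-2}$ shows that $\mathcal E^*(\varepsilon,\sigma)$ stays bounded away from zero. $\square$

**Example 3.4.** Let $G$ be bi-Lipschitz.

(a) Suppose $\mu$ has a density on $\mathbb R^d$ with $d>m$, or is a bi-Lipschitz image of such a measure. By Lebesgue differentiation, $b(u,r)\asymp r^d$ as $r\to0$ for almost every $u$. So (3.1) holds, and $\mathcal E^*(\varepsilon,\sigma)\to0$ if and only if $\varepsilon^d/\sigma^m\to0$. A training error of order $N^{-1/d}$ is therefore sufficient as soon as $N\gg\sigma^{-m}$.

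(b) Suppose $\mu$ is a centered Gaussian measure on a Hilbert space, with covariance eigenvalues of order $j^{-1-2\alpha}$, $\alpha>0$. Then $\phi(r):=-\log\mu(B(0,r))\asymp r^{-1/\alpha}$ as $r\to0$ [15]. For almost every $u$ we also have $\phi(r)\le-\log\mu(B(u,r))\le(2+o(1))\phi(r/2)$ [5]. So (3.1) holds for every $m$. For $\sigma\le1/2$, we conclude that $\mathcal E^*(\varepsilon,\sigma)\to0$ if and only if $\varepsilon(\log1/\sigma)^\alpha\to0$.

## 4 Error analysis for generative priors

We now turn to rates with explicit constants.

**Assumption 4.1.** The prior is the law of $T(z,w)$ for a Borel map $T$. The variable $z\in\mathbb R^s$ is standard Gaussian or uniform on $[-1,1]^s$, and $w$ is an independent variable in a Polish space. There are $L\ge1$ and $\lambda>0$ such that, for all $w,z,z'$,
$$
\|T(z,w)-T(z',w)\|\le L|z-z'|,\qquad|G(T(z,w))-G(T(z',w))|\ge\lambda|z-z'|.
$$

Nothing is required of the dependence on $w$. For bi-Lipschitz $G$, the assumption covers bi-Lipschitz generators and arbitrary mixtures of them with common constants, so the prior may be multimodal. It also covers Gaussian measures on Hilbert spaces, with $z$ the first $s$ Karhunen–Loève coefficients. Write
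$$
\Lambda=\frac L\lambda,\qquad\varepsilon_\tau=\varepsilon\max\big\{1,(\varepsilon/\tau)^{m/(s-m)}\big\}.
$$

### 4.1 A bound at a single scale

**Lemma 4.2.** *Let $u=T(z)$ satisfy Assumption 4.1 without $w$, with any $L>0$ and with $s\ge2m+2$. Suppose $\mathbb E\rho^2\le\varepsilon^2$, $0\le\sigma\le\tau$, $\tau>0$ and $\tau^2-\sigma^2\le\varepsilon^2$. Put $y=F_A(u)+\sigma\xi$, $\widehat y=F_A(\widehat u)+\tau\xi$ and $\delta=\lambda\sqrt s$. Then, with an absolute constant $C$ and for every $\ell\ge1$,*
$$
\mathbb E_A\|{\rm Law}(y\mid A)-{\rm Law}(\widehat y\mid A)\|_1\le C\,m^{3/2}\Lambda\ell\,\frac{\varepsilon_\tau}\delta+Ce^{-\ell}.
$$

*Proof.* We may assume $\varepsilon_\tau\le\delta$, since the bound is trivial otherwise. If $\sigma>\delta$, replace $(\sigma,\tau)$ by $(\delta,\sqrt{\delta^2+\tau^2-\sigma^2})$. This removes a common noise from $y$ and $\widehat y$, so it cannot decrease the left side, and it leaves $\varepsilon_\tau=\varepsilon$ unchanged. We may thus assume $\tau\le2\delta$. Only the two laws matter, so we realize $\widehat y$ as $F_A(\widehat u)+\sigma\xi+\sqrt{\tau^2-\sigma^2}\,\xi'$ with an independent $\xi'$. Then $\mathbb E|y-\widehat y|\le3\sqrt m\,\varepsilon$.

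*Step 1: truncation.* Let $M=5C_0\Lambda\ell$, with an absolute constant $C_0\ge1$ fixed below, and put
$$
B=1440M,\qquad r^2=\frac{\delta\varepsilon^2}{B\varepsilon_\tau},\qquad S=\{\rho\le r\},\qquad K=\frac{B\sqrt m}\delta.
$$
Then $r\le\delta$ and $\mathbb P(S^c)\le\varepsilon^2/r^2=B\varepsilon_\tau/\delta$. It therefore suffices to bound the signed measure $q=\mathbb P(y\in\cdot\,,S\mid A)-\mathbb P(\widehat y\in\cdot\,,S\mid A)$.

With probability at least $1-e^{-\ell}$ we have $|z|\le3\sqrt{s\ell}$. On this event and on $S$, both $u$ and $\widehat u$ lie within $4\Lambda\delta\sqrt\ell$ of $T(0)$. Given $(u,\widehat u)$, the vectors $y-F_A(T(0))$ and $\widehat y-F_A(T(0))$ are Gaussian, and a standard Gaussian in $\mathbb R^m$ has norm above $3\sqrt{m\ell}$ with probability at most $e^{-\ell}$. For large enough $C_0$, the ball $\mathcal B$ of radius $C_0\Lambda\delta\ell\sqrt m$ about $F_A(T(0))$ thus satisfies
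$$
\mathbb E_A|q|(\mathcal B^c)\le4e^{-\ell},\qquad{\rm Leb}(\mathcal B)\le(M\delta)^m.\tag{4.1}
$$

*Step 2: low frequencies.* We use a classical kernel [20, Section 2.6]. Let $D_1,D_2\subset\mathbb R^m$ be the centered balls of radii $a_1=mK$ and $a_2=(m+1)K$. Define $V$ by $\widetilde V=1_{D_1}*1_{D_2}/{\rm Leb}(D_1)$. Then $0\le\widetilde V\le1$, and $\widetilde V(k)=1$ for $|k|\le K$.

We have $V=(2\pi)^mh_1h_2/{\rm Leb}(D_1)$, where $\widetilde h_i=1_{D_i}$. Plancherel's theorem gives $\|h_i\|_2^2=(2\pi)^{-m}{\rm Leb}(D_i)$ and $\|\partial_eh_i\|_2=a_i\|h_i\|_2/\sqrt{m+2}$ for every unit vector $e$. By Cauchy–Schwarz,
$$
\|\partial_eV\|_1\le(1+1/m)^{m/2}\,\frac{a_1+a_2}{\sqrt{m+2}}\le C\sqrt m\,K.
$$
Consequently,
$$
\mathbb E_A\|V*q\|_1\le C\sqrt m\,K\,\mathbb E|y-\widehat y|\le Cm^{3/2}B\,\varepsilon/\delta.\tag{4.2}
$$

*Step 3: high frequencies.* The density of $z$ is at most $2^{-s}$, so for $t>0$,
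$$
b(u,t)\le2^{-s}v_s(t/\lambda)^s\le(3t/\delta)^s.
$$
Since $b\le1$, the last bound also holds with exponent $2m+2$. Therefore
$$
\mathbb E[1_Sb(u,4\rho)]\le\frac{\varepsilon^2}{r^2}\Big(\frac{12r}\delta\Big)^s,\qquad
\mathbb E\big[e^{-|k|^2R^2/16}\mid u\big]\le(m+1)!\Big(\frac{12}{|k|\delta}\Big)^{2m+2}\le\Big(\frac{288m}{|k|^2\delta^2}\Big)^{m+1}.
$$
Next,
$$
\widetilde q(k)=\big(e^{-\sigma^2|k|^2/2}-e^{-\tau^2|k|^2/2}\big)\,\mathbb E\big[1_Se^{ik\cdot F_A(u)}\mid A\big]+e^{-\tau^2|k|^2/2}\,\widetilde\Delta_S(k).
$$
The first factor is at most $\varepsilon|k|$, and the conditional expectation has mean square at most $\mathbb Ee^{-|k|^2R^2/2}$. Lemma 2.5 gives
$$
\mathbb E_A|\widetilde q(k)|^2\le Ce^{-\tau^2|k|^2}\frac{\varepsilon^2}{r^2}\Big(\frac{12r}\delta\Big)^s+C\varepsilon^2|k|^2\Big(\frac{288m}{|k|^2\delta^2}\Big)^{m+1}.
$$
Integrate over $|k|>K$ and multiply by $(M\delta)^m$. For the first term we use $\varepsilon^s\tau^{-m}\le\varepsilon_\tau^{s-m}$ and $s/2\ge m+1$. Its contribution is at most
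$$
C(\sqrt\pi M)^m\Big(\frac{144}B\Big)^{s/2}B\Big(\frac{\varepsilon_\tau}\delta\Big)^{1+s/2-m}\le CB\Big(\frac{\varepsilon_\tau}\delta\Big)^2.
$$
The second term contributes
$$
C\varepsilon^2(M\delta)^mv_mK^{m+2}\Big(\frac{288}{B^2}\Big)^{m+1}\le C\varepsilon^2K^2(5MB)^m\Big(\frac{288}{B^2}\Big)^{m+1}\le C\varepsilon^2K^2.
$$
In both cases the choice of $B$ absorbs the factors that are exponential in $m$. By Plancherel's theorem,
$$
{\rm Leb}(\mathcal B)^{1/2}\,\mathbb E_A\|q-V*q\|_2\le C\sqrt m\,B\,\varepsilon_\tau/\delta.\tag{4.3}
$$
Finally, $\|q\|_1\le|q|(\mathcal B^c)+\|V*q\|_1+{\rm Leb}(\mathcal B)^{1/2}\|q-V*q\|_2$. The lemma follows from (4.1)–(4.3). $\square$

### 4.2 Posterior bounds

Let $P_{\mu,\sigma}$ be the law of $(F_A(u)+\sigma\xi,u)$ given $A$, with $u\sim\mu$. Define
$$
\omega(\varepsilon):=m^{3/2}\Lambda^2\,\varepsilon\log^2\big(e^2+L\sqrt s/\varepsilon\big).
$$

**Theorem 4.3.** *Let $\mu$ satisfy Assumption 4.1 with $s\ge2m+2$, and let $\widehat\mu$ be any prior with $\mathcal W_2(\mu,\widehat\mu)\le\varepsilon$. Let $0\le\sigma\le\tau$, with $\tau>0$ and $\tau^2-\sigma^2\le\varepsilon^2$. Then, with an absolute constant $C$,*
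$$
\mathcal E_{\sigma,\tau}(\mu,\widehat\mu)\le\mathbb E_A\mathcal D(P_{\mu,\sigma},P_{\widehat\mu,\tau})\le C\,\omega(\varepsilon)\max\big\{1,(\varepsilon/\tau)^{m/(s-m)}\big\}.
$$

*Proof.* The first inequality is Lemma 2.1. For the second, write $z=\sum_{j\ge1}2^{-j}\zeta_j$ with independent $\zeta_j$. In the Gaussian case $\zeta_j\sim N(0,3I_s)$, and in the uniform case $\zeta_j$ is uniform on $\{\pm1\}^s$. Put $u=T(z,w)$, and draw $\widehat u$ given $u$ from an optimal coupling.

Let $z_j$ be the $j$th partial sum, with $z_0=0$. Let $\mathcal G_j$ be generated by $w,\zeta_1,\dots,\zeta_j$, and let $c_j=T(z_j,w)$. Then
$$
\|c_j-c_{j-1}\|\le2^{-j}L|\zeta_j|,\qquad\mathbb E\|u-c_J\|\le2^{-J}L\sqrt s.
$$
Given $\mathcal G_j$, we have $u=T(z_j+2^{-j}z',w)$, where $z'$ has the law of $z$. So Lemma 4.2 applies conditionally, with constants $2^{-j}L$ and $2^{-j}\lambda$, and with $\varepsilon$ replaced by
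$$
e_j=\big(\varepsilon^2+\mathbb E[\rho^2\mid\mathcal G_j]\big)^{1/2},\qquad\mathbb Ee_j^2\le2\varepsilon^2.
$$
With $p=s/(s-m)\in(1,2)$ and $q_j$ as in Lemma 2.2, it gives
$$
\mathbb E_A\|q_j\|_1\le Cm^{3/2}\Lambda\ell\,\frac{e_j+e_j^p\tau^{1-p}}{2^{-j}\lambda\sqrt s}+Ce^{-\ell}.
$$
The exponent conjugate to $2/p$ is $2(s-m)/(s-2m)\le s$, and $(\mathbb E|\zeta_j|^s)^{1/s}\le C\sqrt s$. Hölder's inequality therefore yields $\mathbb E[|\zeta_j|(e_j+e_j^p\tau^{1-p})]\le C\sqrt s\,\varepsilon_\tau$. For $j\ge1$ it follows that
$$
\mathbb E\big[\|c_j-c_{j-1}\|\,\|q_j\|_1\big]\le Cm^{3/2}\Lambda^2\ell\,\varepsilon_\tau+C2^{-j}L\sqrt s\,e^{-\ell}.
$$
Since $L\ge1$, the right side with $j=0$ also bounds $\mathbb E\|q_0\|_1$. Lemma 2.2 now gives
$$
\mathbb E_A\mathcal D(P_{\mu,\sigma},P_{\widehat\mu,\tau})\le\varepsilon+CL\sqrt s\,(2^{-J}+e^{-\ell})+C(J+1)\,m^{3/2}\Lambda^2\ell\,\varepsilon_\tau.
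$$
Take $\ell=\log(e^2+L\sqrt s/\varepsilon)$ and $J=\lceil2\ell\rceil$. $\square$

By a *noise model* we mean any Markov kernel that turns $F_A(u)$ into data $y$ in a Polish space. It is used both to generate the data and to form the two posteriors. Exact observation, quantization, Poisson counts and loss of phase are all examples.

**Corollary 4.4.** *Let $\mu$ and $\widehat\mu$ both satisfy Assumption 4.1, with the same $L$, $\lambda$ and $s\ge2m+2$. Then, with an absolute constant $C$,*
$$
\mathbb E_A\sup_{\text{noise models}}\mathbb E_y\,\overline{\mathcal W}_1(\nu^y,\widehat\nu^y)\le C\,\omega\big(\mathcal W_2(\mu,\widehat\mu)\big).
$$

*Proof.* Let $\varepsilon>\mathcal W_2(\mu,\widehat\mu)$. By Lemma 2.1 the supremum is at most
$$
\mathcal D(P_{\mu,0},P_{\widehat\mu,0})\le\mathcal D(P_{\mu,0},P_{\widehat\mu,\varepsilon})+\mathcal D(P_{\widehat\mu,0},P_{\widehat\mu,\varepsilon}).
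$$
Apply Theorem 4.3 with $\sigma=0$ and $\tau=\varepsilon$ to the pairs $(\mu,\widehat\mu)$ and $(\widehat\mu,\widehat\mu)$. Then let $\varepsilon$ decrease to $\mathcal W_2(\mu,\widehat\mu)$. $\square$

We apply this to the estimator of [11]. Let $\mu^N$ be the empirical measure of $N$ independent samples from $\mu$. Let $\widehat\mu=\widehat T\#\eta$, where $\widehat T$ is a measurable minimizer of $\mathcal W_2(T\#\eta,\mu^N)$ over a class $\widehat{\mathcal T}$. Put
$$
\epsilon_N=\inf_{T\in\widehat{\mathcal T}}\mathcal W_2(T\#\eta,\mu)+2\big(\mathbb E\,\mathcal W_2^2(\mu,\mu^N)\big)^{1/2}.
$$
On $\mathbb R^d$ with $d>4$, the second term is $O(N^{-1/d})$ if $\mu$ has a finite moment of order greater than $2d/(d-2)$ [7, Theorem 1].

**Corollary 4.5.** *Let $\mu$ satisfy Assumption 4.1 with $s\ge2m+2$. The following bounds hold for every $\sigma\ge0$, with expectations over the training sample.*

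(a) *If every $T\#\eta$ with $T\in\widehat{\mathcal T}$ satisfies the same assumption, then $\mathbb E\,\mathcal E_{\sigma,\sigma}(\mu,\widehat\mu)\le C\omega(\epsilon_N)$.*

(b) *For an arbitrary class $\widehat{\mathcal T}$ and $\tau=\sigma\vee\epsilon_N$, we have $\mathbb E\,\mathcal E_{\sigma,\tau}(\mu,\widehat\mu)\le C\omega(\epsilon_N)$.*

*Proof.* As in [11], optimality and the triangle inequality give $\mathbb E\,\mathcal W_2^2(\mu,\widehat\mu)\le\epsilon_N^2$. Condition on the training sample and put $\varepsilon=\epsilon_N\vee\mathcal W_2(\mu,\widehat\mu)$. The function $\omega$ increases and $\omega(\varepsilon)/\varepsilon$ decreases. So Corollary 4.4 in case (a), and Theorem 4.3 in case (b), bound the error by $C\omega(\epsilon_N)(\varepsilon/\epsilon_N)^2$. The last factor has mean at most two. $\square$

**Remark 4.6.** The Gaussian prior of Example 3.4(b) satisfies Assumption 4.1 for every $s$, with $\Lambda\lesssim s^{\alpha+1/2}$. For $\varepsilon,\sigma\le1$, take $s=2m+2+\lceil m\log(1/\sigma)\rceil$. Theorem 4.3 then gives
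$$
\mathcal E^*(\varepsilon,\sigma)\lesssim m^{3/2}s^{2\alpha+1}\,\varepsilon\log^2(s/\varepsilon).
$$
Thus the stability constant is polylogarithmic in $1/\sigma$, with no condition on the learned prior.

### 4.3 Lower bounds

**Proposition 4.7.** *Let $G$ be bi-Lipschitz. Let $\mu$ satisfy Assumption 4.1 without $w$, with uniform $z$ and with $s>m$. The following bounds hold with $c>0$ independent of $\varepsilon$ and $\sigma$.*

(a) *If $s\ge2m+2$, then $\mathcal E^*(\varepsilon,\sigma)\ge c\,(1\wedge\varepsilon_\sigma)$ for all $\varepsilon,\sigma\in(0,1]$.*

(b) *For all small $\varepsilon$, we have $\mathcal E^*(\varepsilon,\varepsilon)\ge c\,\varepsilon^{2(s-m)/(s+2)}$. The exponent is less than one when $s<2m+2$.*

*Proof.* (a) The quantity $\mathcal E^*$ is nondecreasing in $\varepsilon$, and $\varepsilon_\sigma$ is continuous and increasing in $\varepsilon$. We may therefore assume that $\varepsilon_\sigma$ is below a small constant.

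Divide the cube into $Q\le C\varepsilon^{-s}$ congruent subcubes of diameter at most $\varepsilon/L$. Let $x_1,\dots,x_Q$ be the images of their centers, and let $\widehat\mu$ be uniform on these points. Then $\mathcal W_2(\mu,\widehat\mu)\le\varepsilon$. We also have $\mu(B(x_i,r))\le Cr^s$ for all $r$. Testing the posteriors against $1\wedge\min_i\|u-x_i\|$ gives $\mathcal E_{\sigma,\sigma}\ge cQ^{-1/s}\ge c\varepsilon$.

Next let $h=c_0(\varepsilon^s/\sigma^m)^{1/(s-m)}\le1$, with $c_0$ small. Choose $K$ with $\mathbb P(|\xi|>K)\le1/8$, and put
$$
\mathcal C_y=\{x_i:|F_A(x_i)-y|\le K\sigma\},\qquad f_y=h\wedge{\rm dist}(\cdot,\mathcal C_y).
$$
If $y$ were generated from $\widehat\mu$, the mean of $\widehat\nu^y(\mathcal C_y^c)$ would be at most $1/8$. By Lemma 4.2, with $\ell$ large and $\varepsilon_\sigma$ small, the two laws of the data differ by at most $1/8$ on average. Hence $\mathbb E\,\widehat\nu^y(f_y)\le h/4$ under the true data.

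Given $u$, the probability that $x_i\in\mathcal C_y$ is at most $C\sigma^m\|u-x_i\|^{-m}$. For small $c_0$ we therefore have
$$
\mathbb P(f_y(u)<h)\le C\sigma^m\sum_i\int_{B(x_i,h)}\|u-x_i\|^{-m}\mu(du)\le CQ\sigma^mh^{s-m}\le\tfrac14.
$$
Thus $\mathbb E\,\nu^y(f_y)=\mathbb Ef_y(u)\ge3h/4$, and so $\mathcal E_{\sigma,\sigma}\ge h/2$. The two lower bounds together give (a).

(b) Let $\mu_1=\beta$ be the restriction of $\mu$ to the image of a small fixed subcube. Subdividing that subcube gives $Q\le Cr^{-s}$ pieces $\beta_i$ of diameter at most $r$, with $\sum_i\mathcal I(\beta_i)\le Cr^{s-m}$. Apply Lemma 3.2 with
$$
\sigma=\varepsilon,\qquad\gamma=1,\qquad r=K\varepsilon^{(m+2)/(s+2)},\qquad t=\varepsilon^2/r^2.
$$
The left side of (3.3) is at most $CK^{-s-2}+C(\varepsilon/r)^m$. This is below $c_1$ for large $K$ and small $\varepsilon$. Hence $\mathcal E^*(\varepsilon,\varepsilon)\ge c_1t$, which is the claim. $\square$

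## 5 Random sensor locations

We now let the positions of the sensors be the only randomness in the design. Let $\Omega\subset\mathbb R^n$ be a bounded domain with $n\ge2$. Let $u\mapsto p_u\in C^1(\overline\Omega)$ be Lipschitz on bounded subsets of $\mathcal U$. The design $x=(x_1,\dots,x_m)$ may have any Lebesgue density on $\Omega^m$, so an arbitrarily small jitter of a fixed array is allowed. Put
$$
F_x(u)=(p_u(x_i))_{i\le m},\qquad J_x(u)=(p_u(x_i),\nabla p_u(x_i))_{i\le m}\in\mathbb R^{m(n+1)}.
$$

**Assumption 5.1.** Up to a ${\rm Leb}\otimes\mu$ null set, $\Omega^m\times\mathcal U$ is covered by countably many sets $O\times E$. Here $O=O_1\times\dots\times O_m$ is a product of open balls in $\Omega$, and $E$ is a bounded Borel set. For each of these sets there is $M<\infty$ such that:

- $\|p_u\|_{C^2(O_i)}\le M$ for all $u\in E$ and all $i$;
- $J_x\#(\mu|_E)$ has a Lebesgue density bounded by $M$ for all $x\in O$.

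### 5.1 Averaging over the sensors

Let $\Theta_t(r)=t^{-1}(1-|r|/t)_+$ be the triangular density, and let $H_t$ be its distribution function.

**Lemma 5.2.** *Let $O\subset\mathbb R^n$ be a ball and let $\chi\in C_c^\infty(O)$ take values in $[0,1]$. Suppose $\|h\|_{C^2(O)}\le2M$ and $0<\varsigma\le\kappa\le1$. Let $\widehat h\in C^1(O)$ satisfy $|\widehat h-h|\le\kappa$ and $|\nabla\widehat h-\nabla h|\le\kappa$. Then, with $C$ depending only on $n$, $M$ and $\chi$,*
$$
\Big|\int\chi\,\Theta_\varsigma(\widehat h)-\int\chi\,\Theta_\kappa(h)\Big|\le C\,\mathcal R(h),\qquad
\mathcal R(h):=\int_O1_{\{|h|\le2\kappa\}}\Big(\frac{1_{\{|\nabla h|\le4\kappa\}}}\varsigma+\frac{1_{\{|\nabla h|\ge2\kappa\}}}{|\nabla h|^2}\Big).
$$

*Proof.* Let $\vartheta$ be a smooth function with values in $[0,1]$ that vanishes on $[0,2]$ and equals one on $[4,\infty)$. Put $w_1=\chi\,\vartheta(|\nabla h|/\kappa)$ and $w_2=w_1\kappa/|\nabla h|$. Both $\Theta_\varsigma(\widehat h)$ and $\Theta_\kappa(h)$ are at most $\varsigma^{-1}1_{\{|h|\le2\kappa\}}$. So the weight $\chi-w_1$ contributes at most $\mathcal R(h)$.

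For $j=1,2$, let $V_j=w_j\nabla h/|\nabla h|^2$. These are $C^1$ fields with compact support in $\{|\nabla h|\ge2\kappa\}$. Since $|\nabla w_j|\le C/|\nabla h|$, we have $|{\rm div}\,V_j|\le C|\nabla h|^{-2}$. The function $H_\varsigma(\widehat h)-H_\kappa(h)$ is bounded by one and vanishes where $|h|>2\kappa$. Integration by parts gives
$$
\Big|\int\Theta_\varsigma(\widehat h)\,V_j\cdot\nabla\widehat h-\int w_j\Theta_\kappa(h)\Big|=\Big|\int\big(H_\varsigma(\widehat h)-H_\kappa(h)\big)\,{\rm div}\,V_j\Big|\le C\mathcal R(h).\tag{5.1}
$$
We have $V_2\cdot\nabla\widehat h\ge w_2/2$ and $\int w_2\Theta_\kappa(h)\le C\mathcal R(h)$. Thus (5.1) with $j=2$ yields $\int w_2\Theta_\varsigma(\widehat h)\le C\mathcal R(h)$. Since $|V_1\cdot\nabla\widehat h-w_1|\le w_2$, the case $j=1$ completes the proof. $\square$

**Theorem 5.3.** *Under Assumption 5.1, $\mathcal E^*(\varepsilon,\sigma)\to0$ whenever $\varepsilon\to0$ and $\varepsilon^{n+1}/\sigma\to0$.*

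*Proof.* *Step 1: localization.* We verify the hypothesis of Corollary 2.3. Finitely many of the sets $O\times E$ cover all but an arbitrarily small part of ${\rm Law}(x)\otimes\mu$. Split the given Borel set according to the finite algebra generated by these sets $E$. Borel subsets of $E$ inherit Assumption 5.1. So it suffices to show, for each pair $O\times E$ with the properties listed there, that $\|\Delta_{\{u\in E\}}*\varphi_\sigma\|_1\to0$ in Lebesgue measure on $O$.

At a cost of $2K^{-2}$, we may replace $\{u\in E\}$ by $S=\{u\in E,\ \rho\le K\varepsilon\}$. On $S$ we have $\|p_{\widehat u}-p_u\|_{C^1}\le\kappa/2$, where $\kappa=C_K\varepsilon$. Put $\varsigma=\min\{\kappa,(\kappa^{n+1}\sigma)^{1/2}\}$, so that $\varsigma/\sigma\to0$ and $\kappa^{n+1}/\varsigma\to0$.

Let $\pi_\varsigma$ be the uniform density on $[-\varsigma/2,\varsigma/2]^m$. Then $\|\varphi_\sigma-\varphi_\sigma*\pi_\varsigma\|_1\le\sqrt m\,\varsigma/\sigma$, so
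$$
\|\Delta_S*\varphi_\sigma\|_1\le\|\Delta_S*\pi_\varsigma\|_1+o(1).
$$
The function $\Delta_S*\pi_\varsigma$ is supported in a fixed bounded set. It remains to prove that
$$
X:=\int_O\prod_i\chi_i(x_i)\,\|\Delta_S*\pi_\varsigma\|_2^2\,dx\to0
$$
for all $\chi_i\in C_c^\infty(O_i)$ with values in $[0,1]$.

*Step 2: cancellation.* Take an independent copy $(u',\widehat u')$ and put $h=p_u-p_{u'}$. Expanding the square gives
$$
X=\mathbb E\Big[1_S1_{S'}\sum_{\widehat h}\pm\prod_i\int\chi_i\,\Theta_\varsigma(\widehat h)\Big].
$$
Here $\widehat h$ runs over $p_u-p_{u'}$ and $p_{\widehat u}-p_{\widehat u'}$ with a plus sign, and over $p_{\widehat u}-p_{u'}$ and $p_u-p_{\widehat u'}$ with a minus sign. Each of the four is within $\kappa$ of $h$ in $C^1$.

By Lemma 5.2, each factor differs from $\int\chi_i\Theta_\kappa(h)$ by at most $C\mathcal R_i(h)$, where $\mathcal R_i$ is computed on $O_i$. The product of the main terms is the same for all four choices, so it cancels. Hence
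$$
X\le C\sum_{\emptyset\ne\mathcal J\subset\{1,\dots,m\}}\mathbb E\Big[1_{\{u,u'\in E\}}\prod_{i\in\mathcal J}\mathcal R_i(h)\prod_{i\notin\mathcal J}\int_{O_i}\Theta_\kappa(h)\Big].
$$
Each product is an integral over $x\in O$ of a function of $J_x(u)-J_x(u')$. For fixed $x$ and $u'\in E$, this vector has density at most $M$ under $\mu|_E$, and its gradient components are bounded by $2M$. We may therefore integrate each factor over $(t,\zeta)\in\mathbb R\times\{|\zeta|\le2M\}$, where $(t,\zeta)$ stands for $(h,\nabla h)$. A factor with $i\notin\mathcal J$ gives a constant. A factor with $i\in\mathcal J$ gives at most
$$
C\kappa\Big(\frac{\kappa^n}\varsigma+\int_{2\kappa\le|\zeta|\le2M}|\zeta|^{-2}d\zeta\Big)\le C\Big(\frac{\kappa^{n+1}}\varsigma+\kappa\log\frac e\kappa\Big),
$$
because $n\ge2$. This tends to zero. $\square$

### 5.2 A PDE example

Consider the Darcy problem used in [11], here on a bounded smooth domain and with a strictly positive source $f\in C^\infty(\overline\Omega)$:
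$$
-{\rm div}(e^u\nabla p_u)=f\ \text{ in }\Omega,\qquad p_u=0\ \text{ on }\partial\Omega.
$$
We use two standard consequences of Schauder theory [9, Chapters 6 and 8]. First, for $0<\beta<1$, the map $u\mapsto p_u$ from $C^\beta(\overline\Omega)$ to $C^{1,\beta}(\overline\Omega)$ is continuously differentiable and Lipschitz on bounded sets. Its derivative $\dot p$ in a direction $v$ vanishes on $\partial\Omega$ and solves
$$
-{\rm div}(e^u\nabla\dot p)={\rm div}(e^uv\nabla p_u).\tag{5.2}
$$
Second, $u\mapsto p_u$ maps bounded subsets of $C^2(\overline\Omega)$ to bounded subsets of $C^2(\overline\Omega)$.

**Proposition 5.4.** *Let $\mathcal U=C^1(\overline\Omega)$. Let $\mu$ be absolutely continuous with respect to a Gaussian measure that has full support in $C^2(\overline\Omega)$. Then Assumption 5.1 holds for every $m$.*

*Proof.* Intersecting each $E$ with the sublevel sets of the density, we may assume that $\mu$ is Gaussian.

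*Step 1: the derivative of $J_x$ is onto.* Fix $u\in C^2(\overline\Omega)$ and write $p=p_u$. For $\phi\in C_c^\infty(\Omega)$, put $a=e^{-u}f$ and $g=e^{-u}{\rm div}(e^u\nabla\phi)$. Both functions are Lipschitz, and $a\ge a_0>0$.

By the maximum principle, $p>0$ in $\Omega$. Since $p$ increases along the flow $X_t$ of $\nabla p$, this flow stays in $\Omega$ for all $t\ge0$. Define
$$
v(x)=\int_0^\infty\exp\Big(-\int_0^ta(X_r(x))\,dr\Big)\,g(X_t(x))\,dt.
$$
The integrands at two points $x,x'$ differ by at most $Ce^{-a_0t}\min\{1,e^{Ct}|x-x'|\}$. Hence $v\in C^\beta(\overline\Omega)$ for some $\beta\in(0,1)$. Differentiation along the flow gives $\nabla p\cdot\nabla v=av-g$ in the sense of distributions. Therefore
$$
{\rm div}(e^uv\nabla p)=e^u(av-g)-fv=-{\rm div}(e^u\nabla\phi),
$$
and (5.2) gives $\dot p=\phi$.

If the points $x_i$ are distinct, the values and gradients of $\phi$ there can be chosen freely. The Cameron–Martin space is dense in $C^2(\overline\Omega)$, so it approximates $v$ in $C^{\beta/2}$. Its image under $DJ_x(u)$ is thus a dense subspace of $\mathbb R^{m(n+1)}$, which is the whole space.

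*Step 2: bounded densities.* Fix $u^0\in C^2(\overline\Omega)$ and a design $x^0$ with distinct points. Choose a subspace $V$ of the Cameron–Martin space on which $DJ_{x^0}(u^0)$ is an isomorphism, with least singular value $2c$. By continuity, there are a product of balls $O\ni x^0$ and an open $C^2$ ball $E\ni u^0$ on which $DJ_x(u)|_V$ stays within $c$ of this isomorphism.

Write the Gaussian variable as $v+w$, where $v$ is a nondegenerate Gaussian on $V$ and $w$ is independent of $v$. On the convex set $\{v:v+w\in E\}$ we have $|J_x(v+w)-J_x(v'+w)|\ge c|v-v'|$. Conditioning on $w$ shows that $J_x\#(\mu|_E)$ has a bounded density, uniformly in $x\in O$. The $C^2$ bound on $p_u$ holds because $E$ is bounded in $C^2$. By separability, countably many such sets $O\times E$ cover all pairs $(x^0,u^0)$ of this kind. $\square$

For planar Darcy flow with any fixed number of randomly placed sensors, a prior error $\varepsilon\ll\sigma^{1/3}$ is therefore enough.

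## 6 Conclusion

The requirement that a learned prior be accurate to within the noise level comes from perturbations that are aligned with the forward map. Under a Gaussian design, the exact requirement is that balls whose radius is of the order of the prior error have prior mass much smaller than $\sigma^m$. For nondegenerate generators, the posterior converges at the rate of the prior up to a squared logarithm, uniformly over all noise models. These statements concern the truncated Wasserstein distance, averaged over the data and the design, and they need the training to be independent of the design.

Three questions remain open: (i) how much of the squared logarithm in Theorem 4.3 is necessary; (ii) what the exact threshold is for random sensors, where we have proved only a sufficient condition; and (iii) whether comparable results hold for discrete random designs, such as subsampled Fourier measurements.
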